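# Which Outliers Survive Wasserstein Filtering? A St. Petersburg Law and the Breakdown Point $2^{-p}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein Filtering (WF), proposed by Xu, Chen and Huang as a task-agnostic preprocessing step, discards an $\alpha$-fraction of a contaminated dataset so that the remainder is as far as possible from the whole in $W_1$. We determine what an unrestricted adversary can leave in the remainder. Measure the distance from a surviving outlier to the clean support in diameters of that support. On any Polish space, this distance is dominated in increasing convex order by a St. Petersburg variable, equal to $2^j-1$ with probability $(1-\alpha)\alpha^{j-1}$. The bound is sharp at every nondegenerate compactly supported distribution on $\mathbb R^d$. We then show that the breakdown point of WF under $W_p$ loss is exactly $2^{-p}$ at every nondegenerate distribution on $\mathbb R^d$ with a finite $p$-th moment. In particular, the variance of the filtered data is protected if and only if $\alpha<1/4$. Below the threshold we prove a dimension-free risk bound. At and above it we find the exact order at which the risk diverges with the sample size. No other power cost in the objective raises the threshold, but a second pass of the filter raises it to $1/2$.

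## 1 Introduction

Suppose that $x_1,\dots,x_n$ are drawn independently from $P^*$, and that an adversary who has seen them replaces at most $\alpha n$ of them. Write $P_n$ and $\widetilde P_n$ for the empirical measures before and after the replacement, so that $\|\widetilde P_n-P_n\|_{\rm TV}\le\alpha$. The WF estimator of Xu, Chen and Huang (2026) keeps the $(1-\alpha)n$ observations whose empirical measure is farthest from $\widetilde P_n$ in $W_1$.

The filter is meant to be run before an arbitrary learning task. Its known guarantee is a $W_1$ bound, which controls only Lipschitz statistics. Variances and squared losses also depend on the tails of the retained data. Moreover, that guarantee is proved under the FELP contamination model, whose far exclusion condition assumes that the objective prefers to remove all distant outliers. This leaves the following question.

> *Which outliers can survive Wasserstein Filtering, and which moments of the filtered data are protected?*

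The answer comes from a masking effect caused by renormalization. Filtering multiplies each retained weight by $1/(1-\alpha)$, so a retained group of mass about $m/\alpha$ must receive extra mass about $m$. Place such a group halfway between the bulk of the data and a remote group of mass $m$. If the remote group is discarded, its mass travels only to the halfway group. There it replaces mass that would otherwise have travelled equally far from the bulk, so the objective gains nothing. The halfway group can be hidden in the same way. The result is a *ladder* of outliers whose distances double while their masses shrink by the factor $\alpha$. We prove that such ladders survive and that nothing worse does.

### 1.1 Key Contributions

All upper bounds below hold under arbitrary total variation (TV) contamination.

1. **An Exact Extremal Law:** One St. Petersburg distribution gives the worst case for every increasing convex function of the survivors' distance, including the constant (Theorem 1).
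2. **The Breakdown Point:** The worst-case $W_p$ error is finite exactly when $\alpha<2^{-p}$. For $p>1$ it grows like $(2^{-p}-\alpha)^{-1/p}$ at the threshold. For $\alpha\le 2^{-p-1}$, WF attains the minimax $W_p$ rate over every moment class, with $\alpha$ as its only input (Theorems 2 and 3).
3. **Finite-Sample Rates:** The worst-case risk has order $(\log n)^{1/p}$ at the threshold and $n^{1/\log_2(1/\alpha)-1/p}$ above it (Theorem 4).
4. **Variants of the Filter:** Concave power costs do no better. Strictly convex power costs, including the quadratic cost, are defeated by two points. Filtering twice restores the breakdown point $1/2$ (Theorems 5 and 6).

Section 2 gives the definitions and Section 3 states the results. Section 4 evaluates them numerically, and Section 5 concludes. The proofs are in the Supplementary Material.

### 1.2 Related Work

The breakdown point is due to Hampel (1971), and its finite-sample version to Donoho and Huber (1983). Hampel (1985) computed it for the mean after classical rejection rules. Davies and Gather (1993) and Becker and Gather (2001) studied masking and the largest outlier that a rule fails to identify. Our question follows this tradition, but concerns the whole distribution of the unidentified outliers.

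The closest work is Xu, Chen and Huang (2026), which to our knowledge is the only previous analysis of WF. It treats $W_1$ loss under FELP contamination. Nietert, Cummings and Goldfeld (2023) found the minimax $W_p$ rates under TV contamination, building on the notion of resilience (Steinhardt, Charikar and Valiant, 2018). Their minimum distance estimator takes the distribution class as an input. Efficient spectral filters appear in Nietert, Goldfeld and Shafiee (2024) and Pittas and Pensia (2024). The minimax rates themselves are therefore known. We determine when WF attains them and how it fails otherwise.

Within optimal transport, Álvarez-Esteban et al. (2011) studied the trimmings *closest* to a given measure. Breakdown points were recently computed for transport maps (González-Sanz and Avella Medina, 2026) and for Huber–Wasserstein barycenters (Cardoso-Perelló and González-Sanz, 2026). For transport maps the answer is the same over a broad class of costs. For WF it depends on both the cost and the loss.

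## 2 Methodology

### 2.1 Estimator

Let $(\mathcal X,\mathsf d)$ be a Polish space, and let $\mathcal Q_p$ be the set of probability measures on it with finite $p$-th moment. On $\mathbb R^d$ we use the Euclidean metric. A distribution is *nondegenerate* if it is not a point mass. Throughout, $0<\alpha<1/2$ and $1\le p<\infty$.

**Definition 1 (WF Estimate).** A WF estimate of $\widetilde P\in\mathcal Q_1$ with budget $\alpha$ is any
$$\widehat P_{\rm WF}\in\operatorname{argmax}\Big\{W_1(\widetilde P,Q):\ Q\in\mathcal Q_1,\ Q\le \tfrac1{1-\alpha}\widetilde P\Big\}.$$

A maximizer exists. Indeed, the admissible densities form a weak-$*$ compact subset of $L^\infty(\widetilde P)$, and their weak-$*$ convergence implies $W_1$ convergence of the measures.

For a sample, we assume that $\alpha n$ is an integer. Definition 1 is then the relaxed problem of Xu, Chen and Huang. The objective is convex in the weights, and the vertices of the weight polytope are the subsamples of size $(1-\alpha)n$. Hence every optimal subsample is a WF estimate.

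**Definition 2 (Maximum Bias).** For $P^*\in\mathcal Q_p$, let $B_p(P^*,\alpha)$ be the supremum of $W_p(\widehat P_{\rm WF},P^*)$ over all $\widetilde P\in\mathcal Q_1$ with $\|\widetilde P-P^*\|_{\rm TV}\le\alpha$ and all WF estimates of $\widetilde P$ with budget $\alpha$. The $W_p$ breakdown point is $\sup\{\alpha<1/2:B_p(P^*,\alpha)<\infty\}$.

### 2.2 The St. Petersburg Variable

For $U$ uniform on $(0,1)$, put
$$Z_\alpha=\sum_{j\ge0}2^j\,\mathbb 1\{U\le\alpha^j\},\qquad\text{so that}\qquad \mathbb P(Z_\alpha=2^j-1)=(1-\alpha)\alpha^{j-1},\quad j\ge1 .$$
Thus $Z_\alpha+1$ is the payoff of a St. Petersburg game played with a biased coin. Summing geometric series gives $\mathbb EZ_\alpha=1/(1-2\alpha)$ and
$$\frac{1}{2(1-2^p\alpha)}\le \mathbb EZ_\alpha^p\le\frac{2^p}{1-2^p\alpha}\quad\text{if }\alpha<2^{-p},\qquad \mathbb EZ_\alpha^p=\infty\quad\text{otherwise.}\tag{1}$$
We write $p_\alpha=\log_2(1/\alpha)$ for the critical order.

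## 3 Theoretical Properties

### 3.1 Robustness of the Estimator

#### 3.1.1 Population Setting

**Theorem 1 (St. Petersburg Law of the Survivors).**

*(i) Let $\widetilde P\in\mathcal Q_1$, and let $S$ be a closed set of diameter $D<\infty$ with $\widetilde P(S)\ge1-\alpha$. Let $\widehat P_{\rm WF}$ be a WF estimate with $\widehat P_{\rm WF}(S^c)>0$, and let $X\sim\widehat P_{\rm WF}(\cdot\mid S^c)$. For every nondecreasing convex $\Phi:[0,\infty)\to\mathbb R$,*
$$\mathbb E\,\Phi(\mathsf d(X,S))\le\mathbb E\,\Phi(DZ_\alpha).$$

*(ii) Let $P^*$ have compact support $S\subset\mathbb R^d$ of diameter $D>0$, and let $0<c<D$. There is $H\in\mathcal Q_1$ such that every WF estimate of $(1-\alpha)P^*+\alpha H$ gives positive mass to $S^c$, and $\mathsf d(X,S)$ has the law of $cZ_\alpha$.*

For unbounded distributions, and to avoid factors of the dimension, we replace the diameter by a finer scale.

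**Definition 3 (Tail Modulus).** For $P\in\mathcal Q_p$, let
$$\tau_p(P,\alpha)=\sup\Big\{\Big(\int (g-\mathbb E_Pg)_+^p\,d\nu\Big)^{1/p}:\ g\text{ is 1-Lipschitz},\ 0\le\nu\le P,\ \nu(\mathcal X)\le\alpha\Big\}.$$

This is a localized $L^p$ version of the spread constant of Alon, Boppana and Spencer (1998). Hölder's inequality gives the following bounds.

- If $\mathbb E_P\,\mathsf d(\cdot,x_0)^k\le\sigma^k$ for some $x_0$ and $k\ge p$, then $\|g-\mathbb E_Pg\|_{L^k(P)}\le2\sigma$. Hence $\tau_p(P,\alpha)\le2\sigma\alpha^{1/p-1/k}$.
- If $P=N(0,I_d)$, Gaussian concentration gives $\|g-\mathbb E_Pg\|_{L^k(P)}\lesssim\sqrt k$. Taking $k=p+\log(1/\alpha)$ yields $\tau_p(P,\alpha)\lesssim\alpha^{1/p}\sqrt{p+\log(1/\alpha)}$, with a constant independent of $d$.

**Theorem 2 (Population Risk).** *On any Polish space, if $P^*\in\mathcal Q_p$ and $\alpha<2^{-p}$, then*
$$B_p(P^*,\alpha)\le\frac{57\,\tau_p(P^*,\alpha)}{(1-2^p\alpha)^{1/p}}.$$

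For $\alpha\le2^{-p-1}$ and the $k$-th moment class, this is $O(\sigma\alpha^{1/p-1/k})$. On $\mathbb R^d$ that is the minimax rate (Nietert, Cummings and Goldfeld, 2023, Theorem 2). The filter attains it without knowing $\sigma$, $k$ or $p$. The restriction $\alpha<2^{-p}$ is necessary at every nondegenerate distribution.

**Theorem 3 (Exact Breakdown Point).** *Let $p>1$, and let $P^*\in\mathcal Q_p$ be a nondegenerate distribution on $\mathbb R^d$.*

*(i) As $\alpha\uparrow2^{-p}$, we have $B_p(P^*,\alpha)\asymp(2^{-p}-\alpha)^{-1/p}$, with constants depending on $P^*$ and $p$.*

*(ii) If $2^{-p}\le\alpha<1/2$, there is $\widetilde P\in\mathcal Q_1$ with $\|\widetilde P-P^*\|_{\rm TV}\le\alpha$ for which every WF estimate has infinite $p$-th moment.*

*In particular, the $W_p$ breakdown point equals $2^{-p}$.*

Thus the mean, the variance and the fourth moment are protected for budgets below $1/2$, $1/4$ and $1/16$, respectively. The next example shows that the amount of contamination needed can be arbitrarily small.

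**Example (A Ladder on the Line).** Let $P^*=\alpha\delta_{-1}+(1-\alpha)\delta_0$ and $0<c\le1$. Take weights $w_j\ge0$ with $w_{j+1}\le\alpha w_j$ and $0<\varepsilon:=\sum_{j\ge1}w_j\le\alpha(1-2\alpha)$. Put
$$\widetilde P=\alpha\delta_{-1}+(1-\alpha-\varepsilon)\delta_0+\sum_{j\ge1}w_j\delta_{c(2^j-1)}.$$
Then it is optimal to discard the atom at $-1$ and keep every outlier. For $c<1$ this is the only optimum.

*Proof.* Suppose a candidate $Q$ discards mass $k\le\alpha$ from $[0,\infty)$. For $j\ge0$ let $F_j=\sum_{i>j}w_i$, and let $R_j\le F_j$ be the part of this mass that is discarded. The formula for $W_1$ in terms of distribution functions gives
$$(1-\alpha)W_1(\widetilde P,Q)=|k-\alpha(1-\alpha)|+c\sum_{j\ge0}2^j|R_j-\alpha F_j|.$$
Since $R_{j+1}\le\min(R_j,\alpha F_j)$, we have $|R_j-\alpha F_j|\le\alpha F_j+R_j-2R_{j+1}$. By telescoping, the second term exceeds its value at $k=0$ by at most $cR_0\le c\min(k,\varepsilon)$. The first term is below its value at $k=0$ by $\min\{k,2\alpha(1-\alpha)-k\}\ge\min(k,\varepsilon)$. ∎

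With $c=1$ and $w_j=\varepsilon(1-\alpha)\alpha^{j-1}$, the example attains equality in Theorem 1(i). It also shows that a generous budget can be harmful. For $P^*=\frac13\delta_{-1}+\frac23\delta_0$, arbitrarily little contamination makes the variance infinite after filtering with budget $1/3$. With budget $1/5$, the variance stays bounded under every contamination of size at most $1/5$.

#### 3.1.2 Empirical Setting

Now let $\widehat P_{\rm WF}$ be the empirical measure of an optimal subsample. Let $\mathcal R_{p,n}(P^*,\alpha)$ be the supremum of $\mathbb E\,W_p(\widehat P_{\rm WF},P^*)$ over all adversaries that replace at most $\alpha n$ points. The next result holds for every measurable rule for breaking ties.

**Theorem 4 (Empirical Risk).** *Let $P^*\in\mathcal Q_p$.*

*(i) If $\alpha<2^{-p}$, then*
$$\mathcal R_{p,n}(P^*,\alpha)\le\frac{115}{(1-2^p\alpha)^{1/p}}\Big(\tau_p(P^*,\alpha)+\mathbb E\,W_p(P_n,P^*)\Big).$$

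*(ii) If $P^*$ is a nondegenerate distribution on $\mathbb R^d$, then as $n\to\infty$,*
$$\mathcal R_{p,n}(P^*,\alpha)\asymp\begin{cases}(\log n)^{1/p},&\alpha=2^{-p},\\ n^{1/p_\alpha-1/p},&\alpha>2^{-p},\end{cases}$$
*with constants depending on $P^*$, $p$ and $\alpha$.*

For fixed $n$ the error is bounded for every $\alpha<1/2$. The usual test of sending outliers to infinity therefore does not reveal the failure. The damage comes from about $\log n$ groups of outliers, each hiding the next.

### 3.2 Variants of the Filter

One might try to protect higher moments by changing the objective. Call a trimming of $\widetilde P$ an *$s$-filter* if it maximizes the optimal transport cost from $\widetilde P$ for the cost $\|x-y\|^s$ on $\mathbb R^d$. The image experiments of Xu, Chen and Huang use approximations of this objective with $s=2$.

**Theorem 5 (Other Power Costs).**

*(i) For $0<s<1$, Theorem 3(ii) also holds for $s$-filters.*

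*(ii) Let $s>1$. Fix a unit vector $\omega$ and points $y_1,\dots,y_{n-1}$ with distinct projections $\langle y_i,\omega\rangle$. If $y_n=L\omega$ and $L$ is large enough, the unique optimal subsample consists of the $(1-\alpha)n$ points with the smallest projections.*

In (ii), one planted point turns the filter into a half-space cut. The adversary can first place $y_{n-1}=-M\omega$, with $M$ arbitrarily large, and then choose $L$. The point $y_{n-1}$ survives, so two points make even the $W_1$ error unbounded.

Repeating the original filter does help.

**Theorem 6 (Two Passes).** *Let $P^*\in\mathcal Q_p$ and $2^{-p-1}\le\alpha<1/2$, and let $\widetilde P\in\mathcal Q_1$ satisfy $\|\widetilde P-P^*\|_{\rm TV}\le\alpha$. Let $Q_1$ be a WF estimate of $\widetilde P$ with budget $\alpha$, and let $Q_2$ be a WF estimate of $Q_1$ with budget $2^{-p-1}$. Then, for an absolute constant $C$,*
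$$W_p(Q_2,P^*)\le\frac{C\,2^p\,\tau_p(P^*,\alpha)}{1-2\alpha}.$$

## 4 Numerical Studies

The values in this section come from the exact formulas above. The table lists the sharp bounds of Theorem 1 in units of $D$, using $\mathbb EZ_\alpha^2=(1+2\alpha)/((1-2\alpha)(1-4\alpha))$ for $\alpha<1/4$. Xu, Chen and Huang use the budgets $0.05$ and $0.15$ in their simulations, and three of their tabular benchmarks have $\alpha>0.3$.

| Budget $\alpha$ | Critical order $p_\alpha$ | Mean distance of survivors | Root mean square distance |
|---|---|---|---|
| 0.05 | 4.32 | 1.11 | 1.24 |
| 0.15 | 2.74 | 1.43 | 2.15 |
| 0.24 | 2.06 | 1.92 | 8.44 |
| 0.35 | 1.51 | 3.33 | $\infty$ |

For a finite instance, take $\alpha=1/3$, with 30,000 clean points at $-1$ and 60,000 at $0$. For $j=1,\dots,9$, move $3^{9-j}$ of the zeros to $0.99(2^j-1)$. By the Example, WF discards only clean points. It keeps all 9,841 outliers, the largest of which lies at $505.89$.

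## 5 Conclusion

The outliers that survive Wasserstein Filtering are at worst a St. Petersburg ladder, and such a ladder can be planted next to any nondegenerate distribution on $\mathbb R^d$. This has three consequences for preprocessing.

- One pass with budget $\alpha$ protects exactly the moments of order below $\log_2(1/\alpha)$.
- Changing the exponent of the transport cost does not enlarge this range.
- A second pass with a small budget protects any prescribed moment that the clean distribution possesses.

These results concern exact maximizers. We make no claim about the entropic and sliced objectives, or about the points reached by gradient ascent.

# Supplementary Material

## A Proofs for Section 3

Write $\mu=\widetilde P$ and $P=P^*$. For a finite nonnegative measure $\nu$, write $\nu(g)=\int g\,d\nu$ and $|\nu|=\nu(\mathcal X)$. Balls $B(x,\eta)$ are closed.

Fix a WF estimate. Let $q=(1-\alpha)\widehat P_{\rm WF}$ be the retained measure and $r=\mu-q$ the discarded measure. For $r'\le\mu$ with $|r'|=\alpha$ and Lipschitz $h$, put
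$$V(r',h)=r'(h)-\alpha\mu(h).$$
The trimming $Q'=(\mu-r')/(1-\alpha)$ satisfies $(1-\alpha)(\mu-Q')=r'-\alpha\mu$. By Kantorovich–Rubinstein duality (Villani, 2009, Chapter 5), $(1-\alpha)W_1(\mu,Q')$ is the maximum of $V(r',h)$ over 1-Lipschitz $h$. Hence there is a 1-Lipschitz $f$ such that
$$V(r',h)\le V(r,f)\quad\text{for all such }r'\text{ and all 1-Lipschitz }h.\tag{2}$$
Any constant may be added to $f$.

For integrable $g\ge0$, let $T(g,m)=\sup\{\nu(g):\nu\le q,\ |\nu|\le m\}$. For $m>0$ we use the expected shortfall formula (see Rockafellar and Uryasev, 2000)
$$T(g,m)=\min_{t\ge0}\{tm+q((g-t)_+)\}.\tag{3}$$
The inequality $\le$ is immediate, and equality holds at the smallest $t\ge0$ with $q(\{g>t\})\le m$.

### A.1 Population Setting: Upper Bounds

**Lemma 1 (Exchange Inequality).** *Let $\nu\le q$ and $b\le r$ have equal mass, and let $\xi$ be 1-Lipschitz. Then*
$$\nu(\xi)\le b(f)+\alpha\,(q+b)\big((\xi-f)_+\big).$$

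*Proof.* Put $e=(\xi-f)_+$ and $h=f+e=\max(f,\xi)$, which is 1-Lipschitz. By (2) and the identity $\mu=(r-b)+(q+b)$,
$$0\ge V(r-b+\nu,h)-V(r,f)=\nu(h)-b(f)+(1-\alpha)(r-b)(e)-\alpha(q+b)(e).$$
Now use $h\ge\xi$ and $(r-b)(e)\ge0$. ∎

**Lemma 2 (Doubling Recursion).** *Let $\lambda>0$ and $K\ge0$. Let $L:[0,\infty)\to[0,\infty)$ be nondecreasing and constant on $[\lambda,\infty)$, with $L(0)=0$. Suppose that $L(m)\le Km+2\alpha L(m/\alpha)$ for $0<m\le\lambda$. Then*
$$L(m)\le K\sum_{j\ge0}2^j\min(m,\lambda\alpha^j).\tag{4}$$
*Suppose also that $|a|\le\lambda$, $g\ge0$, and $\nu(g)\le L(|\nu|)$ for all $\nu\le a$. Then $a(\Phi\circ g)\le\lambda\,\mathbb E\Phi(KZ_\alpha)$ for every nondecreasing convex $\Phi$ with $\Phi(0)=0$.*

*Proof.* Since $L$ is constant on $[\lambda,\infty)$, we have $L(m)\le K\min(m,\lambda)+2\alpha L(m/\alpha)$ for every $m$. Iterate this inequality. After $J$ steps the remainder is at most $(2\alpha)^JL(\lambda)$, which tends to zero. This proves (4).

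The second claim is the classical majorization argument of Hardy, Littlewood and Pólya. For $m\le\lambda$, the right side of (4) equals $\lambda\,\mathbb E[KZ_\alpha;\,U\le m/\lambda]$. Fix $t\ge0$, and let $m$ be the $a$-mass of $\{g>t\}$. Then
$$a((g-t)_+)\le L(m)-tm\le\lambda\,\mathbb E[KZ_\alpha-t;\,U\le m/\lambda]\le\lambda\,\mathbb E(KZ_\alpha-t)_+ .$$
Every admissible $\Phi$ is an integral of the functions $(\cdot-t)_+$, $t\ge0$, against a nonnegative measure. Tonelli's theorem finishes the proof. ∎

**Proof of Theorem 1(i).** Let $g=\mathsf d(\cdot,S)$, $a=q|_{S^c}$ and $\lambda=|a|$. Then
$$r(S)=\mu(S)-(1-\alpha-\lambda)\ge\lambda.$$
Normalize $f$ so that $\inf_Sf=0$. Then $f\le D$ on $S$ and $f\ge-g$ everywhere.

Let $\nu\le q$ have mass $m\in(0,\lambda]$, and choose $b\le r|_S$ of the same mass. For $t\ge0$ put $\xi=g-2t$. Then $(\xi-f)_+\le2(g-t)_+$, and the right side vanishes on $S$. Lemma 1 gives
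$$\nu(g)\le Dm+2\alpha\Big[t\,\frac m\alpha+q((g-t)_+)\Big].$$
Minimize over $t$ using (3). It follows that $L(m)=T(g,m)$ satisfies $L(m)\le Dm+2\alpha L(m/\alpha)$ on $(0,\lambda]$. Also, $L$ is constant on $[\lambda,\infty)$, because $g$ vanishes on $S$. Apply Lemma 2 to $\Phi-\Phi(0)$ with $K=D$, and divide by $\lambda$. ∎

For general $P$, let $\mathcal F$ be the set of 1-Lipschitz functions $g$ with $P(g)=0$, and put
$$N(\nu)=\sup_{g\in\mathcal F}\nu(g_+^p)^{1/p}.$$
Then $N$ is subadditive, $N(t\nu)=t^{1/p}N(\nu)$, and $\tau_p(P,\alpha)=\sup\{N(\nu):\nu\le P,\ |\nu|\le\alpha\}$.

**Lemma 3 (Survivors for a General Clean Distribution).** *Let $P,\mu\in\mathcal Q_1$ with $\|\mu-P\|_{\rm TV}\le\alpha$, and let $\lambda=|\mu\wedge P|-|q\wedge P|$ be the discarded clean mass. Then $|(q-P)_+|\le\lambda\le\alpha$. If $\lambda>0$, put $\theta=\tau_1(P,\lambda)/\lambda$. For every $\nu\le q$ with $|\nu|\le\lambda$ and every $g\in\mathcal F$,*
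$$\nu(g_+)\le4\theta\sum_{j\ge0}2^j\min(|\nu|,\lambda\alpha^j),\qquad N(\nu)^p\le\lambda\,\mathbb E(4\theta Z_\alpha)^p.\tag{5}$$
*If $P\in\mathcal Q_p$, then also $\theta\lambda^{1/p}\le\tau_p(P,\alpha)$.*

*Proof.* The measure $b_0=\mu\wedge P-q\wedge P$ has mass $\lambda$ and satisfies $0\le b_0\le r$ and $b_0\le P$. Thus $\lambda\le\alpha$. Since $|\mu\wedge P|\ge1-\alpha$, we have $|(q-P)_+|=1-\alpha-|q\wedge P|\le\lambda$. The last assertion of the lemma is Hölder's inequality.

Put $\Lambda(m)=\sup_{g\in\mathcal F}T(g_+,m)$ and $L(m)=\Lambda(\min(m,\lambda))$. These are finite, because $|g(x)|\le P(\mathsf d(x,\cdot))$ for $g\in\mathcal F$. We first claim that
$$\Lambda(m)\le L(m)+\theta m\quad\text{for all }m.\tag{6}$$
Only $m>\lambda$ needs proof. Split any $\nu\le q$ of mass at most $m$ as $\nu_1+\nu_2$, where $\nu_1\le(q-P)_+$ and $\nu_2\le P$. Then $\nu_1(g_+)\le\Lambda(\lambda)$. The measure $(\lambda/m)\nu_2\le P$ has mass at most $\lambda$, so $\nu_2(g_+)\le\theta m$. This proves (6).

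Normalize $f$ so that $f\in\mathcal F$, and write $f_-=(-f)_+$. Let $g\in\mathcal F$, let $\nu\le q$ have mass $m\in(0,\lambda]$, and put $b=(m/\lambda)b_0$. Each of $b(f)$, $b(f_-)$ and $b(g_+)$ is at most $\theta m$. For $t_1,t_2\ge0$ take $\xi=g_+-t_1-t_2$, so that
$$(\xi-f)_+\le(g_+-t_1)_++(f_--t_2)_+\le g_++f_-.$$
Lemma 1 gives
$$\nu(g_+)\le(1+2\alpha)\theta m+\big[t_1m+\alpha q((g_+-t_1)_+)\big]+\big[t_2m+\alpha q((f_--t_2)_+)\big].$$
By (3), the minimum of each bracket is at most $\alpha\Lambda(m/\alpha)$. Together with (6), this yields
$$L(m)\le(3+2\alpha)\theta m+2\alpha L(m/\alpha).$$
Lemma 2 with $K=4\theta$ gives (5). ∎

The next lemma turns moments of Lipschitz functions into a transport bound.

**Lemma 4 (Transport Bound).** *If $\nu_1$ and $\nu_2$ have equal mass, then $W_p(\nu_1,\nu_2)\le3(N(\nu_1)+N(\nu_2))$, where $W_p$ is defined using couplings of that mass. Consequently, if $P\in\mathcal Q_p$ and $\|\mu-P\|_{\rm TV}\le\alpha$, then*
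$$W_p(\widehat P_{\rm WF},P)\le6N((q-P)_+)+9\tau_p(P,\alpha).\tag{7}$$

*Proof.* Let $m>0$ be the common mass. By Kantorovich duality (Villani, 2009, Theorem 5.10), $W_p^p(\nu_1,\nu_2)$ is the supremum of $\nu_1(\phi)-\nu_2(\psi)$ over bounded continuous functions with $\phi(x)-\psi(y)\le\mathsf d(x,y)^p$. Fix such a pair.

Let $t_1$ be a median of $\phi$ under $\nu_1$, and let $t_2$ be a median of $\psi$ under $\nu_2$. Put $A=\{\psi\le t_2\}$ and $B=\{\phi\ge t_1\}$, with distance functions $\mathsf d_A$ and $\mathsf d_B$. Then, everywhere,
$$\phi\le t_2+\mathsf d_A^p,\qquad-\psi\le-t_1+\mathsf d_B^p.$$
Split $\nu_1$ into two parts of mass $m/2$, the first carried by $\{\phi\le t_1\}$. Using the displayed bound on the second part gives $\nu_1(\phi)\le m(t_1+t_2)/2+\nu_1(\mathsf d_A^p)$. In the same way, $-\nu_2(\psi)\le-m(t_1+t_2)/2+\nu_2(\mathsf d_B^p)$. Hence
$$\nu_1(\phi)-\nu_2(\psi)\le\nu_1(\mathsf d_A^p)+\nu_2(\mathsf d_B^p).$$

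Let $g=\mathsf d_A-P(\mathsf d_A)\in\mathcal F$. The function $-g$ equals $P(\mathsf d_A)$ on $A$, and $\nu_2(A)\ge m/2$. Therefore $P(\mathsf d_A)(m/2)^{1/p}\le N(\nu_2)$. Since $\mathsf d_A\le g_++P(\mathsf d_A)$, we get $\nu_1(\mathsf d_A^p)^{1/p}\le N(\nu_1)+2N(\nu_2)$. Adding the symmetric bound for $\mathsf d_B$ proves the first claim.

For (7), put $q_0=q\wedge P$, $a=(q-P)_+$ and $\tau=\tau_p(P,\alpha)$. Leave $q_0$ in place. It remains to couple
$$\nu_1=\widehat P_{\rm WF}-q_0=\frac{a}{1-\alpha}+\frac{\alpha q_0}{1-\alpha}\qquad\text{and}\qquad\nu_2=P-q_0 .$$
The measure $\alpha q_0/(1-\alpha)$ is at most $P$ and has mass at most $\alpha$, so $N(\nu_1)\le2N(a)+\tau$. The measure $\nu_2\le P$ has mass $\alpha+|a|\le2\alpha$, so $N(\nu_2)\le2\tau$. The first claim now gives (7). ∎

**Proof of Theorem 2.** If $\lambda=0$ in Lemma 3, then $(q-P)_+=0$. Otherwise, Lemma 3 and (1) give
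$$N((q-P)_+)\le8\,\tau_p(P,\alpha)(1-2^p\alpha)^{-1/p}.$$
Substitute this into (7). ∎

### A.2 Population Setting: Lower Bounds

The adversary spends most of the budget on one distant point $z$. This forces the potential $f$ to be close to $-\mathsf d(z,\cdot)$ on the clean data, and a ladder can then be hidden on the opposite side.

**Lemma 5 (Survival of a Ladder).** *Let $S$ be a closed set of diameter $D\in(0,\infty)$, and let $\eta,\kappa>0$. Assume the following.*

*(a) The measure $\gamma$ is carried by $S$, has mass $1-\alpha$, and satisfies $\gamma(B(x,\eta))\ge\kappa$ for all $x\in S$.*

*(b) The points $z\in\mathcal X$ and $u\in S$ satisfy $\ell:=\mathsf d(z,S)=\mathsf d(z,u)\ge2D/(1-2\alpha)$.*

*(c) We have $y_0\in S$, and $y_1,y_2,\dots$ are distinct points outside $S\cup\{z\}$ with*
$$\mathsf d(y_j,y_{j+1})\le\mathsf d(z,y_j)-\ell-5\eta\qquad(j\ge0).$$

*(d) The weights $w_j\ge0$ satisfy $w_{j+1}\le\alpha w_j$ and $\beta:=\sum_{j\ge1}w_j\le\beta_0:=\alpha\kappa\eta/(8\ell)$.*

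*Then $\mu=\gamma+(\alpha-\beta)\delta_z+\sum_{j\ge1}w_j\delta_{y_j}$ belongs to $\mathcal Q_1$. Every WF estimate of $\mu$ retains all the mass at $y_1,y_2,\dots$ and none at $z$.*

*Proof.* Put $\zeta=\mathsf d(z,\cdot)$. On $S$ we have $\ell\le\zeta\le\ell+D\le3\ell/2$. Condition (c) with $j=0$ gives $5\eta\le D$, so $\beta_0\le\min(\alpha,\kappa/3)$. It also gives $\zeta(y_{j+1})-\ell\le2(\zeta(y_j)-\ell)$. Therefore
$$\zeta(y_j)\le\ell+2^jD,\qquad\sum_{j\ge1}w_j2^jD\le\frac{2\beta D}{1-2\alpha}\le\beta\ell.\tag{8}$$
In particular, $\mu\in\mathcal Q_1$.

*Step 1: little is discarded away from $z$.* Let $k=q(\{z\})$. Theorem 1(i) with $\Phi(t)=t$ gives
$$k\ell\le q(\mathsf d(\cdot,S))\le\frac{(k+\beta)D}{1-2\alpha}\le\frac{(k+\beta)\ell}2 .$$
Thus $k\le\beta$, and $r(\mathcal X\setminus\{z\})=\beta+k\le2\beta$. By (8), $r(\zeta)\le2\beta\cdot3\ell/2+\beta\ell=4\beta\ell$.

*Step 2: the potential on $S$.* Normalize $f(z)=0$ and put $\psi=f+\zeta$. This function is 2-Lipschitz, and $0\le\psi\le2\zeta$. The inequality $V(r,-\zeta)\le V(r,f)$ gives
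$$\alpha\mu(\psi)\le r(\psi)\le8\beta\ell\le\alpha\kappa\eta .$$
For $x\in S$, integration over $B(x,\eta)$ gives $\kappa(\psi(x)-2\eta)\le\mu(\psi)\le\kappa\eta$. Hence $\psi\le3\eta$ on $S$.

*Step 3: the ladder is retained.* Put
$$e=(\psi-3\eta)_+,\qquad h=f-e=\min(f,3\eta-\zeta).$$
Then $h$ is 1-Lipschitz, $h\ge-\zeta$, and $e=0$ on $S\cup\{z\}$. Since $f\le e+3\eta-\zeta$, condition (c) gives
$$f(y_j)\le f(y_{j-1})+\mathsf d(y_{j-1},y_j)\le e(y_{j-1})-\ell-2\eta\qquad(j\ge1).$$
Let $b$ be the restriction of $r$ to $\{y_1,y_2,\dots\}$, and let $m=|b|\le\beta$. Using $e(y_0)=0$ and $w_{j+1}\le\alpha w_j$, we obtain
$$b(f)\le\sum_{j\ge1}w_je(y_{j-1})-m(\ell+2\eta)\le\alpha\mu(e)-m(\ell+2\eta).$$
By Step 1, $q(B(u,\eta))\ge\kappa-2\beta\ge m$. Choose $\nu\le q$ of mass $m$ carried by this ball. Then $\nu(h)\ge-m(\ell+\eta)$. The measure $r-b$ is carried by $S\cup\{z\}$, where $h=f$. So (2) gives
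$$0\ge V(r-b+\nu,h)-V(r,f)=\nu(h)-b(f)+\alpha\mu(e)\ge m\eta .$$
Hence $m=0$.

*Step 4: the point $z$ is discarded.* Now $r(S)=\beta+k$, and $f\le3\eta-\ell<0=f(z)$ on $S$. If $k>0$, we could discard the remaining mass $k$ at $z$ and restore mass $k$ on $S$. This would increase $V(\cdot,f)$, contrary to (2). ∎

**The Euclidean ladder.** Let $P_S$ be a distribution on $\mathbb R^d$ with compact support $S$ of diameter $D>0$, and let $0<c<D$. Choose $u,v\in S$ with $\|u-v\|=D$, and set
$$\omega=\frac{v-u}D,\qquad\ell=\frac{2D}{1-2\alpha},\qquad z=u-\ell\omega,\qquad y_j=v+c(2^j-1)\omega,\qquad\eta=\frac{D-c}5 .$$
Since $S\subset B(u,D)\cap B(v,D)$, we have $\mathsf d(z,S)=\ell$ and $\mathsf d(y_j,S)=c(2^j-1)$. Thus (b) holds. Both sides of the inequality in (c) equal $c2^j$.

Cover $S$ by finitely many balls of radius $\eta/2$ centered in $S$, and let $4\kappa>0$ be their smallest $P_S$-mass. Condition (a) holds for any measure on $S$ of mass $1-\alpha$ that gives each of these balls mass at least $\kappa$. The measure $(1-\alpha)P_S$ gives each of them at least $2\kappa$.

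**Proof of Theorem 1(ii).** Take $P_S=P$, $\gamma=(1-\alpha)P$ and $w_j=\beta_0(1-\alpha)\alpha^{j-1}$. By Lemma 5, $q|_{S^c}=\sum_jw_j\delta_{y_j}$. Hence $\mathsf d(X,S)$ has the law of $cZ_\alpha$. ∎

**Proof of Theorem 3.** Choose a closed ball $B$ such that $P(B)>1-2^{-p-1}$ and $P_S=P(\cdot\mid B)$ is nondegenerate. For $\alpha\ge2^{-p-1}$, use the Euclidean ladder with $c=D/2$, $\gamma=(1-\alpha)P_S$ and $w_j=\beta_0(1-\alpha)\alpha^{j-1}$. Since $\gamma\le P$, we have $\|\mu-P\|_{\rm TV}\le\alpha$. By Lemma 5, every WF estimate satisfies
$$\int\|x-v\|^p\,d\widehat P_{\rm WF}(x)\ge\beta_0c^p\,\mathbb EZ_\alpha^p .$$
By (1), this proves (ii).

For $\alpha\in[2^{-p-1},2^{-p}]$, the number $\beta_0$ is bounded away from zero, because $p>1$. Moreover,
$$W_p(\widehat P_{\rm WF},P)\ge W_p(\widehat P_{\rm WF},\delta_v)-W_p(P,\delta_v).\tag{9}$$
So (1) gives the lower bound in (i). The upper bound is Theorem 2. ∎

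### A.3 Empirical Setting

The next proof adapts the coupling argument in Lemma 4 of Xu, Chen and Huang (2026).

**Lemma 6 (Stability of the Tail Modulus).** *For $P,P'\in\mathcal Q_p$, we have $\tau_p(P',\alpha)\le\tau_p(P,\alpha)+2W_p(P',P)$.*

*Proof.* Let $\pi$ be an optimal coupling of $P'$ and $P$. Let $\nu'=wP'$ with $0\le w\le1$ and $|\nu'|\le\alpha$. The second marginal of $w(x)\pi(dx,dy)$ is at most $P$ and has mass at most $\alpha$. For 1-Lipschitz $g$,
$$(g(x)-P'(g))_+\le(g(y)-P(g))_++\mathsf d(x,y)+W_1(P',P).$$
Apply Minkowski's inequality in $L^p(w\pi)$. ∎

**Proof of Theorem 4.** For (i), apply Theorem 2 with $P_n$ as the clean distribution. Then use Lemma 6 and the triangle inequality.

*Upper bound in (ii).* Apply Lemmas 3 and 4 with $P_n$ as the clean distribution. Then $\lambda=k/n$ for an integer $k\le n$, and $a=(q-P_n)_+$ is a sum of at most $k$ atoms of mass $1/n$. If $k=0$, then $a=0$. Suppose that $k\ge1$.

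For $0<t\le1$, let $j_0$ be the largest integer with $\alpha^{j_0}\ge t$. Then $2^{j_0}\le t^{-1/p_\alpha}$, and
$$\sum_{j\ge0}2^j\min(t,\alpha^j)\le2^{j_0+1}t+\frac{2^{j_0+1}t}{1-2\alpha}\le\frac{4\,t^{1-1/p_\alpha}}{1-2\alpha}.$$
Let $g_1\ge g_2\ge\cdots$ be the values of $g_+$ at the atoms of $a$, where $g\in\mathcal F$. The first bound in (5), applied to the first $i$ atoms, gives
$$g_i\le\frac{16\,\theta}{1-2\alpha}\Big(\frac ki\Big)^{1/p_\alpha}.$$
Since $\theta^p\lambda\le\tau_p(P_n,\alpha)^p$, it follows that
$$N(a)^p\le\Big(\frac{16\,\tau_p(P_n,\alpha)}{1-2\alpha}\Big)^p\,\frac1k\sum_{i=1}^k\Big(\frac ki\Big)^{p/p_\alpha}.$$
The last average is at most $1+\log n$ if $p=p_\alpha$, and is $O(n^{p/p_\alpha-1})$ if $p>p_\alpha$. Also, $\mathbb E\,W_p(P_n,P)\le2W_p(P,\delta_0)$ for every $n$. Now (7), Lemma 6 and the triangle inequality give the upper bound.

*Lower bound in (ii).* Use the objects from the proof of Theorem 3. Since $P(S)>1-\alpha$, the law of large numbers shows that the following two events hold with probability tending to one.

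- At least $(1-\alpha)n$ sample points lie in $S$.
- The first $(1-\alpha)n$ of them, each with weight $1/n$, give mass at least $\kappa$ to every ball of the finite cover.

When both hold, let $\gamma$ be the measure formed by these points. Put $n_1=\lfloor\beta_0n/2\rfloor$ and $n_{j+1}=\lfloor\alpha n_j\rfloor$, so that $\sum_jn_j\le\beta_0n$. Of the other $\alpha n$ points, the adversary moves $n_j$ to $y_j$ for each $j$, and the rest to $z$. Lemma 5 with $w_j=n_j/n$ shows that the whole ladder is retained.

By induction, $n_j\ge\alpha^{j-1}\beta_0n/2-2$. Let $J$ be the largest $j$ with $\alpha^{j-1}\beta_0n\ge8$, so that $J=\log n/\log(1/\alpha)+O(1)$. For $j\le J$ we have $w_j\ge\alpha^{j-1}\beta_0/4$. Therefore
$$\int\|x-v\|^p\,d\widehat P_{\rm WF}(x)\gtrsim\sum_{j=1}^J(2^p\alpha)^j .$$
The sum has order $\log n$ if $\alpha=2^{-p}$, and order $n^{p/p_\alpha-1}$ if $\alpha>2^{-p}$. Apply (9) and take expectations. ∎

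### A.4 Variants of the Filter

**Proof of Theorem 5.** (i) For $s<1$, the function $\mathsf d(x,y)=\|x-y\|^s$ is a complete separable metric, and an $s$-filter is a WF estimate for this metric. Keep $S$, $\gamma$, $u$, $v$, $\omega$ and the Euclidean diameter $D$ from the proof of Theorem 3. Choose $R$ with $R^s=2D^s/(1-2\alpha)$, and then $\eta>0$ with $A:=R^s+5\eta<(R+D)^s$. Set
$$z=u-R\omega,\qquad t_0=R+D,\qquad t_{j+1}=t_j+(t_j^s-A)^{1/s},\qquad y_j=z+t_j\omega .$$
Conditions (b) and (c) of Lemma 5 hold in the metric $\mathsf d$, with $\ell=R^s$. Condition (a) holds for some $\kappa>0$ by compactness. Thus the ladder with weights $w_j=\beta_0(1-\alpha)\alpha^{j-1}$ is retained.

The ratios $t_{j+1}/t_j=1+(1-At_j^{-s})^{1/s}$ increase and lie in $(1,2)$. Hence $\sum_jt_j^{-s}<\infty$. By Bernoulli's inequality, the $j$-th ratio is at least $2-At_j^{-s}/s$. So the product $\prod_j t_{j+1}/(2t_j)$ is positive, and $t_j\asymp2^j$. Consequently $\sum_jw_jt_j<\infty$, while $\sum_jw_jt_j^p=\infty$ for $\alpha\ge2^{-p}$.

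(ii) There are finitely many subsamples, so it suffices to compare their costs as $L\to\infty$. If $y_n$ is retained, only mass $\alpha/((1-\alpha)n)$ must be moved to it. The cost is then at most
$$\frac{\alpha}{(1-\alpha)n}L^s(1+o(1)).$$
Suppose instead that $y_n$ is discarded, and let $I$ index the retained points. The mass $1/n$ at $y_n$ must travel at least to the nearest retained point, and that point can receive all of it. All other transport costs $O(1)$. Since $s>1$, the total cost is
$$\frac1n\min_{i\in I}\|L\omega-y_i\|^s+O(1)=\frac1n\Big(L^s-sL^{s-1}\max_{i\in I}\langle y_i,\omega\rangle\Big)+o(L^{s-1}).$$
Because $\alpha/(1-\alpha)<1$, an optimal subsample discards $y_n$ for large $L$. It must then minimize $\max_{i\in I}\langle y_i,\omega\rangle$. The unique minimizer consists of the points with the smallest projections. ∎

**Proof of Theorem 6.** Put $\alpha'=2^{-p-1}$, $\tau=\tau_p(P,\alpha)$ and $\Delta=\tau/(1-2\alpha)$. Since $\tau_1(P,\alpha)\le\tau$, Theorem 2 and Lemma 6, both with exponent 1, give
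$$W_1(Q_1,P)\le57\Delta,\qquad\tau_1(Q_1,\alpha')\le115\Delta .$$
Apply Lemma 3 to the second pass, with $Q_1$ as both the clean and the contaminated distribution. Then $\lambda=\alpha'$ and $\theta\le115\Delta/\alpha'$. Take $\nu=\alpha'Q_2\le(1-\alpha')Q_2$ in (5). By (1), $(\mathbb EZ_{\alpha'}^p)^{1/p}\le4$. Hence every 1-Lipschitz $g$ satisfies
$$\|(g-Q_1(g))_+\|_{L^p(Q_2)}\le16\,\theta.$$
Now center at $P$ again. This gives $N(Q_2)\le16\theta+57\Delta$. Also, $N(P)=\alpha^{-1/p}N(\alpha P)\le4\tau$. By Lemma 4,
$$W_p(Q_2,P)\le3\big(N(Q_2)+N(P)\big)\le C\,2^p\Delta .\qquad∎$$
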